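# A SHORT PROOF OF THE ITO–KUNISCH MULTIPLIER RULE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Karush–Kuhn–Tucker theorem of Ito and Kunisch for problems with smooth plus convex cost, smooth equality constraints, and convex inequality constraints, under their regular point condition. It consists of one successive approximation, Baire's theorem, and one separation. Strict convexity of the dual spaces is not needed. The convex part of the cost is assumed to be lower semicontinuous near the solution. The original proof uses this tacitly, and an example shows that the assumption cannot be omitted. The multiplier rules for constraints with finite-dimensional range follow by the same method.

**Key words.** KKT conditions, regular point condition, nonsmooth optimization, open mapping

**AMS subject classifications.** 49K27, 90C30, 90C46, 90C48

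## 1. Introduction.

This paper is concerned with necessary optimality conditions for

$$
\text{(P)}\qquad
\begin{cases}
\min F(y)=F_0(y)+F_1(y)\\
\text{subject to } G_1(y)=0,\quad G_2(y)\le 0,\quad y\in\mathcal C,
\end{cases}
$$

posed in Banach spaces, with $F_0,G_1$ of class $C^1$ and $F_1,G_2,\mathcal C$ convex. Such problems arise in optimal control with $L^1$- or $L^\infty$-type cost. The main theorem of Ito and Kunisch [IK, Theorem 3.3] asserts that, under a regular point condition, a local solution admits Lagrange multipliers, with the multiplier of the cost equal to one. Their proof applies Ekeland's principle to a penalty functional, estimates its three terms separately, and passes to the weak* limit twice. It uses strictly convex dual norms, and a further argument is required to show that the limit is nonzero. Our aim is a proof which needs none of these steps.

The shortest alternative that we can draw from the literature is to make (P) smooth by slack variables and to invoke the multiplier theorem of Robinson and Zowe–Kurcyusz [R2, ZK]; see also [BS]. That theorem, however, contains the whole difficulty. Its proof has four stages:

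1. an open mapping theorem for the linearized constraints [R1, U, ZK], where Baire's theorem gives an interior point of the closure of an image and a first iteration removes the closure;
2. a second iteration, which estimates the distance to the nonlinear feasible set;
3. the computation of the tangent cone, which leads to a linearized problem;
4. a separation argument for that problem.

Our proof rests on the observation that the closure never has to be removed. A closed half-space which contains a set also contains its closure, and the nonlinear iteration requires only approximate solutions of the linearized equation. We therefore collect cost and constraints in one mapping and work with a single set $Q$, the closure of the linearized image of a bounded convex set. Optimality gives $0\notin\operatorname{int}Q$, the regular point condition gives $\operatorname{int}Q\ne\emptyset$, and any functional supporting $Q$ at $0$ is a multiplier. The first iteration, the distance estimate, and the third stage all disappear. Unlike the proof in [IK], the argument does not represent the multipliers as limits of penalty terms.

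The ingredients are classical, and only their arrangement is claimed here. The iteration is that of Banach's open mapping theorem in the nonlinear form of Graves [G]. It is known that approximate solvability suffices in such theorems [DMO, F], and Lemma 2.1 below is not new as a statement. Deriving multiplier rules from the failure of openness of the joint cost and constraint mapping is also traditional; see [P]. Closest in method are the papers of Magaril-Il'yaev [M1, M2], who treats smooth problems on cones by Newton's method and separation. Interior points of the closed convex hull of an approximating set appear as a hypothesis in the nonseparation approach of [KRT, KR, BRV]. That approach covers nonconvex sets and needs considerably more apparatus; compare [BKR]. Short penalty proofs such as [HS] rely on compactness in finite dimensions.

One hypothesis requires comment. In [IK] the functional $F_1$ is assumed to be continuous on its effective domain. If this means continuity of $F_1:X\to\mathbb R\cup\{\infty\}$ at each point of the domain, then our hypotheses are weaker than those of [IK]. If it means only continuity of the restriction to the domain, then the main theorem is false as stated. In that case the lower semicontinuity which Ekeland's principle requires has to be added, and our hypotheses are again weaker.

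The paper is organized as follows. Section 2 contains the complete proof of the main theorem. In section 3 we obtain the remaining abstract multiplier rules of [IK], in which at least one constraint has finite-dimensional range. The appendix gives the counterexample just mentioned.

## 2. Banach space range case.

Let $X,Y,Z$ be real Banach spaces. Products carry the maximum norm, $B_\rho$ is the closed ball of radius $\rho$ about $0$, and $\mathbb R^+=[0,\infty)$. We fix a closed convex cone $K\subset Z$ with vertex $0$ and write $u\le v$ for $u-v\in K$. The assumptions on the data are

$$
\text{(H1)}\qquad
\begin{cases}
F_0\in C^1(X,\mathbb R),\quad G_1\in C^1(X,Y);\\
F_1:X\to\mathbb R\cup\{\infty\}\text{ is convex};\\
G_2:X\to Z\text{ is continuous and convex with respect to }\le;\\
\mathcal C\text{ is a closed convex subset of }X.
\end{cases}
$$

Throughout, $y^*\in\operatorname{dom}F_1$ denotes a local minimum of (P). The semicontinuity assumption is

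$$
\text{(H2)}\qquad F_1\text{ restricted to }\mathcal C\cap(y^*+B_\delta)\text{ is lower semicontinuous for some }\delta>0 .
$$

We call $(\lambda_0,\mu_1,\mu_2)\in\mathbb R^+\times Y^*\times Z^*$ a *multiplier* if

$$
\tag{2.1}
\begin{cases}
\lambda_0\big(F_0'(y^*)(y-y^*)+F_1(y)-F_1(y^*)\big)+\langle\mu_1,G_1'(y^*)(y-y^*)\rangle\\
\qquad+\langle\mu_2,G_2(y)-G_2(y^*)\rangle\ge0\quad\text{for all }y\in\mathcal C\cap\operatorname{dom}F_1,\\
\langle\mu_2,k\rangle\le0\ \text{ for all }k\in K,\qquad\langle\mu_2,G_2(y^*)\rangle=0 .
\end{cases}
$$

The regular point condition of [IK] is

$$
\tag{2.2}
0\in\operatorname{int}\mathcal R,\qquad
\mathcal R=\big\{\big(G_1'(y^*)(y-y^*),\,G_2(y)-k\big):\ y\in\mathcal C\cap\operatorname{dom}F_1,\ k\in K\big\}.
$$

**THEOREM 2.1.** *If* (H1), (H2), *and* (2.2) *hold, then there exists a multiplier with* $\lambda_0=1$.

Apart from the mean value inequality, only two results are used without proof.

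* *Baire's theorem.* If a Banach space is a countable union of closed sets, then one of them has an interior point.
* *The separation theorem.* If $Q$ is a convex subset of a Banach space with $\operatorname{int}Q\neq\emptyset$ and $0\notin\operatorname{int}Q$, then some nonzero continuous linear functional is nonnegative on $Q$.

**LEMMA 2.1.** *Let $E,W$ be Banach spaces, and let $S\subset B_1\subset E$ be closed and convex with $0\in S$. Let $\Phi\in C^1(E,W)$ with $\Phi(0)=0$, and set $A=\Phi'(0)$. If $0\in\operatorname{int}\overline{AS}$, then $0\in\operatorname{int}\Phi(S)$.*

*Proof.* Choose $\rho>0$ with $B_{4\rho}\subset\overline{AS}$, and $\tau\in(0,1]$ with $\|\Phi'(x)-A\|\le\rho$ on $B_\tau$. Set $t_n=2^{-n}\tau$ and let $|w|\le4\rho t_1$. Starting from $x_1=0$, we construct $x_{n+1}=x_n+t_nu_n$ with $u_n\in S$ such that

$$
\tag{2.3}
|w-\Phi(x_n)|\le4\rho t_n .
$$

All such points lie in $\tau S\subset S\cap B_\tau$, since $\sum_{n\ge1} t_n=\tau$. Clearly (2.3) holds for $n=1$. If it holds for $n$, then $(w-\Phi(x_n))/t_n\in\overline{AS}$, so we can choose $u_n\in S$ with

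$$
|w-\Phi(x_n)-t_nAu_n|\le\rho t_n .
$$

By the mean value inequality,

$$
|\Phi(x_{n+1})-\Phi(x_n)-t_nAu_n|\le\rho t_n .
$$

Hence $|w-\Phi(x_{n+1})|\le2\rho t_n=4\rho t_{n+1}$. The Cauchy sequence $x_n$ has a limit $x\in S$, and $\Phi(x)=w$ by (2.3). ∎

*Proof of Theorem* 2.1. We may assume that $y^*=0$ and $F_0(0)=F_1(0)=0$. Let $E=X\times\mathbb R\times Z$ and $W=\mathbb R\times Y\times Z$, and define

$$
D=\{(y,r,z)\in E:\ y\in\mathcal C,\ F_1(y)\le r,\ G_2(y)\le z\},\qquad
\Phi(y,r,z)=(F_0(y)+r,\ G_1(y),\ z).
$$

The set $D$ is convex and contains $0$, and $\Phi(0)=0$. For $A=\Phi'(0)$ we have

$$
\tag{2.4}
AD=\big\{\big(F_0'(0)y+r,\ G_1'(0)y,\ G_2(y)-k\big):\ y\in\mathcal C,\ F_1(y)\le r<\infty,\ k\in K\big\}.
$$

Take $\delta\in(0,1]$ as in (H2) and so small that $F\ge0$ at all feasible points of $B_\delta$. Set

$$
S=D\cap B_\delta,\qquad Q=\overline{AS}.
$$

Both sets are convex, and $S$ is closed by (H1) and (H2). If $s\ge0$ and $x\in D$, then $sx/n\in S$ for large $n$. Therefore

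$$
\tag{2.5}
\mathbb R^+AD\subset\bigcup_{n\ge1}nQ .
$$

*Step 1: $0\notin\operatorname{int}Q$.* If $(y,r,z)\in S$ and $\Phi(y,r,z)=(a,0,0)$, then $y$ is feasible and $a\ge F(y)\ge0$. Thus $0\notin\operatorname{int}\Phi(S)$, and the claim follows from Lemma 2.1.

*Step 2: $\operatorname{int}Q\neq\emptyset$.* Let $e=(1,0,0)$ and $w\in W$. By (2.2) and (2.4) there are $s>0$, $x\in D$, and $m\in\mathbb R$ with $sAx=w+me$. Increasing the component $r$ of $x$, we can make $m$ a positive integer. By (2.5),

$$
W=\bigcup_{n,m\ge1}(nQ-me),
$$

and the claim follows from Baire's theorem.

*Step 3: Separation.* There is a nonzero $(\lambda_0,\mu_1,\mu_2)\in W^*$ which is nonnegative on $Q$, and hence on $AD$ by (2.5). This means that

$$
\tag{2.6}
\lambda_0(F_0'(0)y+r)+\langle\mu_1,G_1'(0)y\rangle+\langle\mu_2,G_2(y)-k\rangle\ge0
$$

for all $y,r,k$ as in (2.4). The choice $(y,r,k)=(0,1,G_2(0))$ gives $\lambda_0\ge0$. The choice $r=F_1(y)$, $k=G_2(0)$ gives the variational inequality in (2.1). For $y=0$, $r=0$ we find $\langle\mu_2,k\rangle\le\langle\mu_2,G_2(0)\rangle$ for all $k\in K$, and taking $k=0$ and $k=2G_2(0)$ shows that the right-hand side vanishes. Thus $(\lambda_0,\mu_1,\mu_2)$ is a nonzero multiplier.

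Finally, if $\lambda_0=0$, then by (2.6) the functional $(\mu_1,\mu_2)$ is nonnegative on $\mathcal R$. By (2.2) it is zero, which is a contradiction. We may therefore divide by $\lambda_0$. ∎

*Remark* 2.1. Theorem 2.1 is [IK, Theorem 3.3] without the assumption that $Y^*$ and $Z^*$ are strictly convex. Two other hypotheses are phrased differently there.

(a) The mapping $G_2$ is assumed to be d-convex: $\langle\xi,G_2(\cdot)\rangle$ is convex for every subgradient $\xi$ of the distance function $d_K$. This implies convexity with respect to $\le$. Indeed, suppose that for some $t\in(0,1)$

$$
z=G_2(tu+(1-t)v)-tG_2(u)-(1-t)G_2(v)\notin K .
$$

Separating a small ball about $z$ from $K$, we obtain $\xi\in Z^*$ of norm one with $\xi\le0$ on $K$ and $\langle\xi,z\rangle>0$. Then $\xi\le d_K$ on $Z$, so that $\xi\in\partial d_K(0)$. But $\langle\xi,G_2(\cdot)\rangle$ is not convex.

(b) The functional $F_1$ is assumed to be continuous on its effective domain. If $F_1:X\to\mathbb R\cup\{\infty\}$ is continuous at each point of the domain, then it is finite and continuous near $y^*$, and (H2) holds. Suppose instead that only the restriction to the domain is continuous. Ekeland's principle is applied in [IK] to

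$$
J_\epsilon(y)=\Big(\big((F(y)-F(y^*)+\epsilon)^+\big)^2+|G_1(y)|^2+d_K(G_2(y))^2\Big)^{1/2},
$$

which must therefore be lower semicontinuous on $\mathcal C$. This forces $F_1(y_n)\to\infty$ whenever $y_n\in\mathcal C$ converges to a point outside $\operatorname{dom}F_1$. Hence $F_1$ is lower semicontinuous on $\mathcal C$, and (H2) holds again.

## 3. Partly finite-dimensional range case.

If $\lambda_0=0$ is admitted, the regular point condition is needed only up to finitely many directions. Finite codimension conditions of this kind are familiar in control theory; see [LY, LLZZ]. Only Step 2 of the preceding proof has to be changed, and we keep its notation and normalization.

**THEOREM 3.1.** *Let* (H1) *and* (H2) *hold, and suppose that*

$$
\tag{3.1}
\mathbb R^+\mathcal R+N=Y\times Z\quad\text{for some finite-dimensional subspace }N .
$$

*Then there exists a nonzero multiplier.*

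*Proof.* Step 1 did not use (2.2), so $0\notin\operatorname{int}Q$. By (2.4), (2.5), and (3.1) we have $\mathbb R^+Q+M=W$, where $M=\mathbb R\times N$.

For every $v\in W$, convexity gives

$$
(Q+[0,1]v)\cap(Q-[0,1]v)=Q .
$$

Hence one of the two sets on the left is not a neighborhood of $0$. This set is closed and convex, and it contains $Q$ and one of $\pm v$. We repeat this enlargement for each vector of a basis of $M$. The result is a closed convex set $\tilde Q\supset Q$ with $0\notin\operatorname{int}\tilde Q$ which contains a basis $e_1,\dots,e_l$ of $M$.

Write $w\in W$ as $w=sq+\sum s_ie_i$ with $s\ge0$ and $q\in Q$, and choose integers $m_i\ge-s_i$. Then $w+\sum m_ie_i$ is a nonnegative combination of elements of $\tilde Q$, so it lies in $n\tilde Q$ for large $n$. Thus the countably many closed sets $n\tilde Q-\sum m_ie_i$ cover $W$, and $\operatorname{int}\tilde Q\ne\emptyset$ by Baire's theorem. Consequently some nonzero functional is nonnegative on $\tilde Q\supset Q$. By Step 3 it is a multiplier. ∎

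**COROLLARY 3.1.** *Under* (H1) *and* (H2) *a nonzero multiplier exists in each of the following cases:*

(i) $\dim Y<\infty$ *and* $0\in\operatorname{int}\{G_2(y)-k:\ y\in\mathcal C\cap\operatorname{dom}F_1,\ k\in K\}$;

(ii) $\dim Z<\infty$ *and* $0\in\operatorname{int}\{G_1'(y^*)(y-y^*):\ y\in\mathcal C\cap\operatorname{dom}F_1\}$.

*Proof.* Condition (3.1) holds with $N=Y\times\{0\}$ and $N=\{0\}\times Z$, respectively. ∎

These are Theorems 3.1 and 3.2 of [IK]. Since $G_2(y^*)\in K$, case (i) includes the second alternative of [IK, Corollary 3.1], in which $k$ is fixed to be $G_2(y^*)$. The next theorem gives the first alternative. With $Y=\mathbb R^m$, $Z=\mathbb R^p$, and $K=(-\infty,0]^p$ it also gives [IK, Theorem 2.1]. It does not require (H2).

**THEOREM 3.2.** *If* (H1) *holds, $\dim Y<\infty$, and $\operatorname{int}K\neq\emptyset$, then there exists a nonzero multiplier.*

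*Proof.* Let $k_0\in\operatorname{int}K$. Then $\mathbb Rk_0-K=Z$. Taking $y=y^*$ and $k\in G_2(y^*)+K$ shows that $\{0\}\times(-K)\subset\mathcal R$. Hence (3.1) holds with $N=Y\times\mathbb Rk_0$. Define $S$ and $Q$ as before, with $\delta$ determined by local minimality alone. Since (H2) entered only through Step 1, it suffices to prove that $0\notin\operatorname{int}Q$.

Assume the contrary. After shrinking $k_0$, we find a simplex in $\mathbb R\times Y$ with $0$ in its interior whose vertices $v_j$ satisfy $(v_j,k_0)\in Q$. Let $\Psi$ consist of the first two components of $\Phi$. Choose $x_j\in S$ with $Ax_j$ so close to $(v_j,k_0)$ that the $Z$-component of $x_j$ lies in $K$ and that $0$ is interior to the convex hull of the points $\Psi'(0)x_j$.

The convex hull $S_1\subset S$ of $0$ and the $x_j$ is compact, and all its elements have $Z$-component in $K$. Lemma 2.1, applied to $\Psi$ and $S_1$, yields $(y,r,z)\in S_1$ with

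$$
F(y)\le F_0(y)+r<0,\qquad G_1(y)=0,\qquad G_2(y)\le z\le0 .
$$

This contradicts the choice of $\delta$. ∎

## 4. Appendix.

We show that in Theorem 2.1 and Corollary 3.1, assumption (H2) cannot be replaced by continuity of the restriction of $F_1$ to its domain, even in Hilbert spaces. Let $\varphi$ be a discontinuous linear functional on $\ell^2$. For $y=(v,s,t)\in\mathcal C=X=\ell^2\times\mathbb R\times\mathbb R$ set

$$
F_0(y)=s,\qquad
F_1(y)=\begin{cases}0&\text{if }s=\varphi(v),\\ \infty&\text{otherwise.}\end{cases}
$$

Let $K=\{0\}$, and let $(G_1(y),G_2(y))$ be either $(v,t)$ or $(t,v)$. Then (H1) holds, $G_2$ is d-convex, and $F_1$ is constant on its domain. The only feasible point with finite cost is $y^*=0$, and $\mathcal R=Y\times Z$.

In both cases the variational inequality in (2.1) reads

$$
\lambda_0\varphi(v)+\langle a,v\rangle+bt\ge0\quad\text{for all }v\in\ell^2,\ t\in\mathbb R,
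$$

where $(a,b)$ is $(\mu_1,\mu_2)$ or $(\mu_2,\mu_1)$. The left-hand side is linear in $(v,t)$, so it vanishes identically. Since $\varphi$ is discontinuous, $\lambda_0=0$, and then $a=0$ and $b=0$. Thus there is no nonzero multiplier.

## REFERENCES

[BKR] M. Bivas, M. Krastanov, and N. Ribarska, *On tangential transversality*, arXiv:1810.01809, 2018.

[BRV] M. Bivas, N. Ribarska, and M. Valkov, *Properties of uniform tangent sets and Lagrange multiplier rule*, arXiv:1712.01540, 2017.

[BS] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[DMO] A. V. Dmitruk, A. A. Milyutin, and N. P. Osmolovskii, *Lyusternik's theorem and the theory of extrema*, Russian Math. Surveys, 35 (1980), no. 6, pp. 11–51.

[F] H. Frankowska, *Some inverse mapping theorems*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 7 (1990), pp. 183–234.

[G] L. M. Graves, *Some mapping theorems*, Duke Math. J., 17 (1950), pp. 111–114.

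[HS] G. Haeser and D. O. dos Santos, *A simple proof of existence of Lagrange multipliers*, arXiv:2402.05335, 2024.

[IK] K. Ito and K. Kunisch, *Karush–Kuhn–Tucker conditions for nonsmooth mathematical programming problems in function spaces*, SIAM J. Control Optim., 49 (2011), pp. 2133–2154.

[KR] M. I. Krastanov and N. K. Ribarska, *Nonseparation of sets and optimality conditions*, SIAM J. Control Optim., 55 (2017), pp. 1598–1618.

[KRT] M. I. Krastanov, N. K. Ribarska, and Ts. Y. Tsachev, *A Pontryagin maximum principle for infinite-dimensional problems*, SIAM J. Control Optim., 49 (2011), pp. 2155–2182.

[LY] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[LLZZ] X. Liu, Q. Lü, H. Zhang, and X. Zhang, *Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems*, arXiv:2102.00652.

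[M1] G. G. Magaril-Il'yaev, *A generalized theorem on an inverse function, and extremal problems with constraints*, Vladikavkaz. Mat. Zh., 6 (2004), no. 4, pp. 48–54 (in Russian).

[M2] G. G. Magaril-Il'yaev, *The Lagrange principle for smooth problems with constraints on a cone*, Vladikavkaz. Mat. Zh., 7 (2005), no. 4, pp. 38–45 (in Russian).

[P] B. H. Pourciau, *Modern multiplier rules*, Amer. Math. Monthly, 87 (1980), pp. 433–452.

[R1] S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res., 1 (1976), pp. 130–143.

[R2] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

[U] C. Ursescu, *Multifunctions with convex closed graph*, Czechoslovak Math. J., 25 (1975), pp. 438–441.

[ZK] J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim., 5 (1979), pp. 49–62.
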